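# The Sharp Embedding Dimension of Tensorized Random Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the embedding dimension of the Gaussian tensor train (TT) and CP random projections of Rakhshan and Rabusseau as a function of the order $N$, the rank $R$, the distortion $\varepsilon$, the number of points $m$ and the failure probability $\delta$. For the TT map, our upper and lower bounds agree up to absolute constants whenever the required dimension is at most $m$, and up to a subpolynomial factor otherwise. For the CP map, the rank divides the dimension needed at rank one until the Gaussian dimension $\varepsilon^{-2}\log(m/\delta)$ is reached. We also find the least TT rank that achieves the Gaussian dimension. For $N-1\ge\log(1/\varepsilon)$ it is of order $N+N\log(m/\delta)/\log^2(1/\varepsilon)$, whereas the best known sufficient rank was of order $N\log(m/\delta)$.

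## 1 Introduction

A Gaussian random projection preserves the squared norms of $m$ vectors up to a factor $1\pm\varepsilon$, with probability $1-\delta$, once it has of order $\varepsilon^{-2}L$ rows, where $L=\log(m/\delta)$. This is a standard form of the Johnson–Lindenstrauss (JL) lemma [1]. When the inputs are tensors of order $N$, a single dense row has exponentially many entries, so the rows must be structured.

Rakhshan and Rabusseau [2] proposed independent rows that are random tensors of TT or CP rank $R$. They proved that the resulting maps $f_{\mathrm{TT}(R)}$ and $f_{\mathrm{CP}(R)}$ have the JL property when the number of rows satisfies, respectively,
$$
k\gtrsim \varepsilon^{-2}(1+2/R)^N L^{2N},\qquad k\gtrsim \varepsilon^{-2}3^{N-1}(1+2/R)L^{2N}. \tag{1}
$$
We replace (1) by a formula that is both sufficient and necessary. It has two terms. One controls the joint fluctuation of many ordinary coordinates of the projection, and the other controls the chance that a single coordinate is too large.

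**Summary of contributions.** Theorem 2 gives upper and lower bounds for both maps at every order and rank. It has the following consequences.

- For fixed $N$, the dimension is of order $\varepsilon^{-2}L+\varepsilon^{-1}L^N/R^{N-1}$ for TT and $\varepsilon^{-2}L+\varepsilon^{-1}L^N/R$ for CP. In particular, raising the CP rank helps, which (1) does not show.
- The least TT rank giving dimension $O(\varepsilon^{-2}L)$ is determined up to constants, uniformly in all parameters.
- For fixed $R$, the dimension grows exponentially in $N$ with an explicit base, which is smaller than the base for the variance. At $R=1$ it is $2.074\ldots$ instead of $3$.

**Related work.** The closest work is by Bujanović, Kressner and Olić [3]. They find the worst-case even moments of one coordinate of $f_{\mathrm{TT}(R)}$. Their results on trace estimation imply that rank of order $NL$ gives dimension $O(\varepsilon^{-2}L)$. They and Camaño, Epperly, Meyer and Tropp [4] also prove one-sided subspace guarantees at rank of order $N$. Cazeaux, Dupuy and Figueroa Justiniano [5] and Zhan and Zhou [6] analyze different sketches, whose rows share cores in blocks.

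At $R=1$ both maps are Khatri–Rao sketches. For these, Ahle et al. [7] obtained the order $\varepsilon^{-2}L+\varepsilon^{-1}L^N$ up to factors depending on $N$, with a lower bound for random signs. Beretta and Musco [8] treat subspace embeddings, and Meyer and Avron [9] analyze the variance, which grows like $3^N$. Sun, Guo, Tropp and Udell [10] introduced a map equivalent to $f_{\mathrm{CP}(R)}$ in order to reduce this variance.

## 2 Preliminaries

### 2.1 Notations

Throughout, $N\ge2$ and $R,m\ge1$ are integers, and $\varepsilon,\delta\in(0,1/3]$. We put
$$
n=N-1,\qquad \eta=\delta/m,\qquad L=\log(1/\eta),\qquad \ell=\log(1/\varepsilon),
$$
so that $L,\ell>1$. The letters $c,C$ denote positive absolute constants that may change from line to line. The relations $\lesssim,\gtrsim,\asymp$ hide absolute constants unless a subscript indicates a dependence.

We write $g$ for a standard Gaussian variable and $W_\nu$ for a variable distributed as $\chi^2_\nu/\nu$. With $\psi=\Gamma'/\Gamma$, set
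$$
\mu_\nu(p)=\mathbb E W_\nu^p=\Big(\frac2\nu\Big)^p\frac{\Gamma(\nu/2+p)}{\Gamma(\nu/2)},\qquad h_\nu=\mathbb E[W_\nu\log W_\nu]=\psi\Big(\frac\nu2+1\Big)-\log\frac\nu2 .
$$
For $x>1/2$ we use the standard bounds
$$
\log(x-\tfrac12)\le\psi(x)<\log x,\qquad \frac1x\le\psi'(x)\le\frac1{x-1/2}. \tag{2}
$$
They give $\log(1+1/\nu)\le h_\nu<\log(1+2/\nu)$.

For nonnegative variables with finite moments, $Y\preceq Z$ means that $\mathbb E\Phi(Y)\le\mathbb E\Phi(Z)$ for every convex $\Phi$ of polynomial growth. This *convex order* implies equality of means. By conditioning, it is preserved when we add, or multiply by, an independent nonnegative variable.

### 2.2 Tensors

The space $\mathbb R^{d_1\times\cdots\times d_N}$ carries the entrywise inner product and the Frobenius norm. A tensor has rank one if it is an outer product $\mathbf x_1\circ\cdots\circ\mathbf x_N$.

Take cores $\mathcal G^j\in\mathbb R^{R_{j-1}\times d_j\times R_j}$, with $R_0=R_N=1$ and all other $R_j=R$, and factor matrices $\mathbf A^j\in\mathbb R^{d_j\times R}$. The associated TT and CP tensors have entries
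$$
\langle\!\langle\mathcal G^1,\dots,\mathcal G^N\rangle\!\rangle_{i_1,\dots,i_N}=\mathcal G^1_{:,i_1,:}\cdots\mathcal G^N_{:,i_N,:},\qquad [\![\mathbf A^1,\dots,\mathbf A^N]\!]_{i_1,\dots,i_N}=\sum_{r=1}^R\prod_{j=1}^N\mathbf A^j_{i_j,r}.
$$

### 2.3 Johnson–Lindenstrauss Transform

Call $k$ *admissible* for a random projection $f$ into $\mathbb R^k$ if, for all mode sizes and every set $P$ of $m$ tensors of order $N$,
$$
\mathbb P\Big(\big|\|f(\mathcal X)\|_2^2-\|\mathcal X\|_F^2\big|\le\varepsilon\|\mathcal X\|_F^2\ \text{ for all }\mathcal X\in P\Big)\ge1-\delta .
$$
This is the property guaranteed by (1). Applied to a set of differences, it gives preservation of distances.

## 3 Tensorized Random Projections

We recall the maps of [2], with the normalization moved outside the random tensors. All entries of all cores and factors below are independent standard Gaussians, and $1\le i\le k$.

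**Definition 1.** $\big(f_{\mathrm{TT}(R)}(\mathcal X)\big)_i=(kR^{n})^{-1/2}\big\langle\langle\!\langle\mathcal G_i^1,\dots,\mathcal G_i^N\rangle\!\rangle,\mathcal X\big\rangle$.

**Definition 2.** $\big(f_{\mathrm{CP}(R)}(\mathcal X)\big)_i=(kR)^{-1/2}\big\langle[\![\mathbf A_i^1,\dots,\mathbf A_i^N]\!],\mathcal X\big\rangle$.

We denote their least admissible dimensions by $k^*_{\mathrm{TT}}$ and $k^*_{\mathrm{CP}}$. To each map we attach a scalar variable of mean one, built from independent copies of $g$ and $W_R$:
$$
Z_{\mathrm{TT}}=g^2\prod_{j=1}^nW_R^{(j)},\qquad Z_{\mathrm{CP}}=g^2\cdot\frac1R\sum_{r=1}^R\prod_{j=1}^ng_{r,j}^2 .
$$

## 4 Main Results

The first theorem reduces the problem to these scalar variables.

**Theorem 1.** *Let $f$ be either map, let $Z$ be the variable attached to it, and let $\|\mathcal X\|_F=1$. Then $\|f(\mathcal X)\|_2^2$ is the average of $k$ independent copies of a variable $Y$ with the following properties:*

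- *$Y$ is distributed as $g^2V$ for some $V\ge0$ independent of $g$;*
- *$Y\preceq Z$, with equality in law if $\mathcal X$ has rank one.*

To state the main theorem, let $M(p)=\mathbb EZ_{\mathrm{TT}}^p=\mu_1(p)\mu_R(p)^n$ and define
$$
K_{\mathrm{TT}}(R)=L\inf_{1<p\le2}\Big(\frac{M(p)}{\varepsilon^p}\Big)^{\frac1{p-1}}+\inf_{p>1}\Big(\frac{M(p)}{\varepsilon^p\,\eta\sqrt L}\Big)^{\frac1{p-1}},\qquad K_{\mathrm{CP}}(R)=\frac L{\varepsilon^2}+\frac{K_{\mathrm{TT}}(1)}R. \tag{3}
$$

**Theorem 2.** *For the TT map let $K=K_{\mathrm{TT}}(R)$ and $a=2+\sqrt{N/(RL)}$. For the CP map let $K=K_{\mathrm{CP}}(R)$ and $a=2+\sqrt{N/L}$. There are absolute constants $C,c_0>0$ such that:*

1. *Every $k\ge C^aK$ is admissible.*
2. *If $\varepsilon,\eta\le c_0$, then no $k\le a^{-Ca}K$ is admissible. Moreover,*
$$
k^*_{\mathrm{TT}}\gtrsim e^{h_1+nh_R}\frac L{\varepsilon^2},\qquad k^*_{\mathrm{CP}}\gtrsim\Big(1+\frac{e^{Nh_1}}R\Big)\frac L{\varepsilon^2}. \tag{4}
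$$

For TT, the parameter $a$ is large only when the dimension itself is huge. Indeed, both $k^*_{\mathrm{TT}}$ and $K_{\mathrm{TT}}(R)$ are $\gtrsim e^{h_1+nh_R}\ge2^{N/R}$, by (4) and by convexity of $\log M$. If either is at most $m$, then $a=O(1)$. Hence, for $\varepsilon,\eta\le c_0$,
$$
\min\{k^*_{\mathrm{TT}},m\}\asymp\min\{K_{\mathrm{TT}}(R),m\}
$$
uniformly in all five parameters. In the same way, $k^*_{\mathrm{TT}}\asymp_AK$ if either side is at most $(m/\delta)^A$, and in all cases $k^*_{\mathrm{TT}}=K^{1+o(1)}$ as $K\to\infty$. For CP the two bounds agree up to absolute constants when $N\lesssim L$, and up to a factor $(RK)^{o(1)}$ in general.

The next statement is a simpler sufficient condition that does not involve $a$.

**Corollary 3.** *For an integer $q\ge1$ put*
$$
D_q(R)=\frac L{\varepsilon^2}\Big(1+\frac2R\Big)^n+\frac q\varepsilon\Big(1+\frac{q+1}R\Big)^n(\varepsilon\eta)^{-1/q}.
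$$
*Every $k\ge CD_q(R)$ is admissible for $f_{\mathrm{TT}(R)}$. Every $k\ge C(\varepsilon^{-2}L+D_q(1)/R)$ is admissible for $f_{\mathrm{CP}(R)}$.*

The choice $q=\lfloor L\rfloor$ already improves both bounds in (1), since
$$
D_q(R)\lesssim\varepsilon^{-2}L\Big(1+\frac{L+1}R\Big)^n\le\varepsilon^{-2}(1+2/R)^nL^N.
$$
We can also locate the rank at which the TT map matches a dense Gaussian matrix.

**Corollary 4.** *Let*
$$
R^*=n+\frac{L}{\min\{n,\ell\}\,(\varepsilon^{-1/n}-1)} .
$$
*If $R\ge18R^*$, then every $k\ge C\varepsilon^{-2}L$ is admissible for $f_{\mathrm{TT}(R)}$. Conversely, if $\varepsilon,\eta\le c_0$ and $k^*_{\mathrm{TT}}\le A\varepsilon^{-2}L$, then $R\gtrsim_AR^*$.*

One always has $R^*\le n(1+L/\ell^2)$, and the two sides are comparable when $n\ge\ell$.

**Corollary 5.** *Let $\varepsilon,\eta\le c_0$.*

*(a) With constants depending only on $N$,*
$$
k^*_{\mathrm{TT}}\asymp_N\frac L{\varepsilon^2}+\frac{L^N}{\varepsilon R^{N-1}},\qquad k^*_{\mathrm{CP}}\asymp_N\frac L{\varepsilon^2}+\frac{L^N}{\varepsilon R}.
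$$

*(b) If $R=N\ge\sqrt L$, then $\varepsilon^{-1}e^{c\sqrt L}\lesssim k^*_{\mathrm{TT}}\lesssim\varepsilon^{-2}L+\varepsilon^{-1}e^{3\sqrt{L+\ell}}$.*

*(c) For fixed $R,\varepsilon,\delta,m$ and $N\to\infty$,*
$$
\log k^*_{\mathrm{TT}}=Nh_R+O(\sqrt N),\qquad \log k^*_{\mathrm{CP}}=Nh_1+O(\sqrt N).
$$

The first two bases in (c) are $e^{h_1}=2.074\ldots$ and $e^{h_2}=1.526\ldots$. The corresponding bases in (1) are $3$ and $2$.

### 4.1 Comparison to related work

Corollary 4 lowers the sufficient rank $O(NL)$ of [3] by a factor of order at least $\min\{L,\ell^2\}$, and proves that the new rank is optimal. At rank of order $N$, a median of means achieves the Gaussian sample size [3], and the one-sided guarantees of [3, 4] hold. It is observed in [3] that the moments then have log-normal-type growth. Corollary 5(b) shows that the linear map itself can need more than any power of $L$ rows at this rank. Corollary 5(a) extends the rate of [7] to every rank.

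Theorem 1 is a preparatory step and uses known ideas. Its TT case for integer moments is in [3], and the core-by-core use of Jensen's inequality appears in [6] for orthogonal cores.

Our upper bound uses the truncation method of Fuk and Nagaev [11]. That log-convex tails allow absolute constants in such estimates goes back to Hitczenko, Montgomery-Smith and Oleszkiewicz [12]. The truncated second moment used below is the one underlying Klass's $K$-function [13]. Entropy thresholds like the one in Corollary 5(c) are known for sums of random exponentials [14] and in importance sampling [15].

## 5 Proofs

This section treats the TT map. Lemmas 6–8 use only the conclusions of Theorem 1, so they apply to both maps. The remaining CP arguments are in the Appendix.

### 5.1 Proof of Theorem 1: TT case

The rows are independent and identically distributed, so consider one row. Put $\mathcal M^{N+1}=\mathcal X$. For $j=N,\dots,2$, let $\mathcal M^j\in\mathbb R^{R\times d_1\times\cdots\times d_{j-1}}$ be the contraction of $R^{-1/2}\mathcal G^j$ with $\mathcal M^{j+1}$ over their shared indices.

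In matrix form, $\mathcal M^j=R^{-1/2}\mathbf G\mathbf B$. Here $\mathbf G$ is a standard Gaussian matrix with $R$ rows, and $\mathbf B$ is a matricization of $\mathcal M^{j+1}$, independent of $\mathbf G$. Condition on $\mathbf B$ and let $s_l$ be its singular values. By rotation invariance, $\|\mathcal M^j\|_F^2$ is distributed as $\sum_ls_l^2W_R^{(l)}$. Jensen's inequality with weights proportional to $s_l^2$ gives
$$
\|\mathcal M^j\|_F^2\preceq\|\mathcal M^{j+1}\|_F^2\,W_R,
$$
with independent factors on the right. By iteration,
$$
V:=\|\mathcal M^2\|_F^2\preceq\prod_{j=1}^nW_R^{(j)}. \tag{5}
$$
Finally, $Y=\langle\mathcal G^1,\mathcal M^2\rangle^2$ is distributed as $g^2V$, so $Y\preceq Z_{\mathrm{TT}}$.

If $\mathcal X$ has rank one, then every $\mathcal M^j$ is an outer product of vectors. Each $\mathbf B$ then has at most one nonzero singular value, and each comparison is an equality in law. ∎

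### 5.2 Proof of Theorem 2: TT case

For $Y\ge0$ and $t>0$ define the nonincreasing functions
$$
\phi_Y(t)=\mathbb E\min\{Y^2/t,\,Y\},\qquad \rho_Y(t)=\mathbb E(Y-t)_+ .
$$
We drop the subscript for $Y=Z$. The convex function equal to $x^2$ on $[0,1]$ and to $2x-1$ on $[1,\infty)$ lies between $\min\{x^2,x\}$ and $2\min\{x^2,x\}$. Therefore
$$
Y\preceq Z\quad\Longrightarrow\quad\phi_Y\le2\phi,\quad\rho_Y\le\rho. \tag{6}
$$
Also, $e^{-x}\le1-x+\min\{x^2,x\}$ for $x\ge0$. So if $\mathbb EY=1$ and $\lambda>0$, then
$$
\log\mathbb Ee^{\lambda(1-Y)}\le\mathbb E\min\{\lambda^2Y^2,\lambda Y\}=\lambda\phi_Y(1/\lambda). \tag{7}
$$

**A sufficient condition.** The factor $g^2$ lets us control a truncated exponential moment by the tail at just two points. This keeps the constants independent of $N$.

**Lemma 6.** *Let $Y=g^2V$, with $V\ge0$ independent of $g$ and $\mathbb EV=1$. For all $\lambda,z>0$,*
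$$
\mathbb Ee^{\lambda\min\{Y,z\}}\le1+\lambda+4\lambda\phi_Y(1/\lambda)+e^{2\lambda z}\,\mathbb P(Y>z).
$$

*Proof.* Let $F(s)=\mathbb P(Y>s)$. The left side is at most
$$
1+\lambda+\int_0^z\lambda(e^{\lambda s}-1)F(s)\,ds.
$$
Since $e^x-1-x\le x^2$ on $[0,1]$, the range $s\le1/\lambda$ contributes at most $\mathbb E\min\{\lambda Y,1\}^2\le\lambda\phi_Y(1/\lambda)$.

Suppose $z>1/\lambda$. In polar coordinates, $g^2=2\mathcal E\cos^2\Theta$, where $\mathcal E$ is standard exponential and $\Theta$ is an independent uniform angle. Thus $F(s)=\mathbb E\exp(-s/(2V\cos^2\Theta))$ for $s>0$, and $e^{2\lambda s}F(s)$ is convex. Bounding it by its values at the endpoints gives
$$
\int_{1/\lambda}^z\lambda e^{-\lambda s}\,e^{2\lambda s}F(s)\,ds\le eF(1/\lambda)+e^{2\lambda z}F(z).
$$
We conclude with $F(1/\lambda)\le\lambda\phi_Y(1/\lambda)$ and $1+e\le4$. ∎

**Lemma 7.** *If $\phi(t)\le\varepsilon/16$ and $\rho(b)\le\varepsilon\eta/64$, then every $k\ge32(Lt+b)/\varepsilon$ is admissible.*

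*Proof.* Fix a unit tensor, and let $Y_1,\dots,Y_k$ be the copies of $Y$ from Theorem 1. Put $\lambda=8L/(\varepsilon k)$ and $z=\varepsilon k/16$. Then $1/\lambda\ge t$, $z\ge2b$ and $e^{2\lambda z}=1/\eta$. By (6),
$$
\phi_Y(1/\lambda)\le\frac\varepsilon8,\qquad \mathbb P(Y>z)\le\frac2z\rho(z/2)\le\frac\eta{2k}.
$$
Lemma 6 gives $\mathbb Ee^{\lambda\min\{Y,z\}}\le\exp(\lambda+\lambda\varepsilon/2+1/(2k))$. Markov's inequality then yields
$$
\mathbb P\Big(\sum_iY_i>(1+\varepsilon)k\Big)\le k\,\mathbb P(Y>z)+e^{1/2-\lambda\varepsilon k/2}\le\frac\eta2+\sqrt e\,\eta^4 .
$$
By (7), $\mathbb P(\sum_iY_i<(1-\varepsilon)k)\le e^{-7\lambda\varepsilon k/8}=\eta^7$. Since $\eta\le1/3$, the two bounds sum to at most $\eta$. A union bound over $P$ finishes the proof. ∎

**Two obstructions.** Each hypothesis of Lemma 7 has a counterpart that forces failure.

**Lemma 8.** *Let $\eta\le c_0$. The dimension $k$ is not admissible in either of the following cases:*

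*(a) $k\le Lt/(160\varepsilon)$ for some $t$ with $\phi(t)\ge20\varepsilon$;*

*(b) $k\ge2/\varepsilon$ and $k\,\mathbb P(Z>4\varepsilon k)\ge8\eta$.*

*Proof.* Let $S$ be the sum of independent copies $Z_1,\dots,Z_k$ of $Z$, and let $\pi_k=\mathbb P(|S-k|>\varepsilon k)$. Take all mode sizes at least $m$ and
$$
P=\{\mathbf e_j\circ\cdots\circ\mathbf e_j:1\le j\le m\}.
$$
The images of these tensors depend on disjoint sets of Gaussian entries, so they are independent. By Theorem 1, the projection fails with probability $1-(1-\pi_k)^m$. If $\pi_k\ge2\eta$, this is at least $1-e^{-2\delta}>\delta$. It therefore suffices to prove $\pi_k\ge2\eta$.

(a) The function $\lambda\phi(1/\lambda)$ increases continuously from $0$ to $\infty$. Choose $\lambda$ with $k\lambda\phi(1/\lambda)=L/8$. Then $\phi(1/\lambda)\ge20\varepsilon$. Otherwise $1/\lambda>t$, which would give $L/8<20\varepsilon k/t\le L/8$.

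Write $Z=g^2V$. By Jensen's inequality and $x-\frac12\log(1+2x)\ge x^2/(1+2x)$,
$$
\begin{aligned}
\log\mathbb Ee^{\lambda(1-Z)}&=\lambda+\log\mathbb E(1+2\lambda V)^{-1/2}\ge\mathbb E\big[\lambda V-\tfrac12\log(1+2\lambda V)\big]\\
&\ge\tfrac13\mathbb E\min\{\lambda^2V^2,\lambda V\}\ge\tfrac19\lambda\phi(1/\lambda).
\end{aligned}
$$
The last step uses $\mathbb Eg^2=1$ and $\mathbb Eg^4=3$.

Thus $\zeta=e^{\lambda(k-S)}$ has $\mathbb E\zeta\ge e^{L/72}$, while (7) at $2\lambda$ gives $\mathbb E\zeta^2\le e^{L/2}$. By the Paley–Zygmund inequality, $\zeta\ge\frac12\mathbb E\zeta$ with probability at least $\frac14e^{-L/2}\ge2\eta$. On this event, for small $c_0$,
$$
k-S\ge\frac{L/72-\log2}\lambda\ge\frac L{80\lambda}=\frac{k\phi(1/\lambda)}{10}\ge2\varepsilon k .
$$

(b) We may assume $\pi_k\le1/4$. Let $A_i=\{Z_i>4\varepsilon k\}$, $\alpha=\mathbb P(A_i)$, and
$$
E_i=\{S-Z_i\ge(1-\varepsilon)k-4\}.
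$$
Then $\mathbb P(E_i)\ge1-\pi_k-\mathbb P(Z_i>4)\ge1/2$, and $S>(1+\varepsilon)k$ on $A_i\cap E_i$.

For $i\le\min\{k,\lceil1/(4\alpha)\rceil\}$, the event $E_i\setminus\bigcup_{j<i}A_j$ has probability at least $1/4$ and is independent of $A_i$. The intersections of these events with the respective $A_i$ are disjoint. Hence $\pi_k\ge\frac14\min\{k\alpha,\frac14\}\ge2\eta$. ∎

**The tail of $Z_{\mathrm{TT}}$.** Now let $Z=Z_{\mathrm{TT}}$. For $q\ge0$ put $\kappa(q)=\log M(1+q)$, and let $\sigma^2=1+2n/R$. Note that $\sigma\le2a\sqrt L$. We have $\kappa(0)=0$, $\kappa'(0)=h_1+nh_R$, and
$$
\kappa''(q)=\psi'(q+\tfrac32)+n\,\psi'(q+1+\tfrac R2).
$$
By (2),
$$
\max\Big\{\frac1{q+3/2},\frac{\sigma^2}{2q+3}\Big\}\le\kappa''(q)\le\sigma^2. \tag{8}
$$
The function $I(q)=q\kappa'(q)-\kappa(q)=\int_0^qs\kappa''(s)\,ds$ is therefore an increasing bijection of $[0,\infty)$. Write $q_u=I^{-1}(u)$ and $u_1=I(1)$. By (8), $\sigma q_u\ge\sqrt{2u}$.

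For $u\ge0$ define
$$
T(u)=\inf_{q>0}e^{(\kappa(q)+u)/q},\qquad \overline T(u)=\inf_{0<q\le1}e^{(\kappa(q)+u)/q}.
$$
The exponent has derivative $(I(q)-u)/q^2$ in $q$. It follows that
$$
T(u)=e^{\kappa'(q_u)},\qquad M(1+q_u)T(u)^{-q_u}=e^{-u},\qquad \overline T(u)=\begin{cases}T(u),&u\le u_1,\\ M(2)e^u,&u\ge u_1.\end{cases} \tag{9}
$$
In particular, $T$ is continuous, increasing and unbounded. The two terms of $K_{\mathrm{TT}}(R)$ in (3) are
$$
K'=\frac{L\,\overline T(\ell)}\varepsilon,\qquad K''=\frac{T(u_*)}\varepsilon,\qquad\text{where }u_*=\ell+L-\tfrac12\log L\ge\ell+\frac L2 .
$$

We use two facts about a centered variable $\xi$ with a log-concave density [16, Lemmas 5.4 and 5.5]. Its density is at most $(\operatorname{Var}\xi)^{-1/2}$, and each of $\mathbb P(\xi\ge0)$ and $\mathbb P(\xi\le0)$ is at least $1/e$. We also use the classical facts that convolutions and survival functions of log-concave densities are log-concave.

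**Lemma 9.**

*(a) For $u>0$,*
$$
\phi(\overline T(u))\le e^{-u},\qquad \rho(T(u))\le\frac{2e^{-u}}{\sqrt u},\qquad T(u)\,\mathbb P\Big(Z>\frac{T(u)}e\Big)\ge\frac{c\,e^{-u}}\sigma .
$$

*(b) $\phi(t)\ge T(0)/(et)$ for $t\ge T(0)$, and $\phi(t)\ge M(2)/(et)$ for $t\ge T(u_1)$.*

*(c) $T(v)\le e^{4a(v-u)}T(u)$ whenever $0\le u\le v$ and $v\ge L/2$.*

*(d) $L\,\overline T(u)\le5e^\beta\,T(u+L/2)$ whenever $\beta\ge0$ and $0\le u\le u_1+\beta$.*

*Proof.* Let $\mathbb P_q$ have density $Z^{1+q}/M(1+q)$ with respect to $\mathbb P$. The density of $\log\chi_\nu^2$ is proportional to $\exp(\nu x/2-e^x/2)$, which is log-concave. Convolution and exponential tilting preserve this property. So under $\mathbb P_q$ the variable $\log Z$ has a log-concave density, with mean $\kappa'(q)$ and variance $\kappa''(q)$.

(a) The first bound follows from $\phi(t)\le M(1+q)t^{-q}$, valid for $0<q\le1$, by taking the $q$ that attains $\overline T(u)$.

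For the other two, put $q=q_u$ and $\xi=\log(Z/T(u))$, which is centered under $\mathbb P_q$. By (9), the density bound and (8),
$$
\rho(T(u))=e^{-u}\,\mathbb E_q\big[(e^\xi-1)_+e^{-(1+q)\xi}\big]\le e^{-u}\frac{\sqrt{2q+3}}\sigma\cdot\frac1{q(q+1)}\le\frac{\sqrt3\,e^{-u}}{\sigma q}\le\frac{2e^{-u}}{\sqrt u}.
$$
The same change of measure gives
$$
T(u)\,\mathbb P(Z>T(u)/e)\ge e^{-u}\,\mathbb P_q(-1<\xi\le0).
$$
Let $G(x)=\mathbb P_q(\xi>x)$. Then $1/e\le G(0)\le1-1/e$, and $G(-3\sigma)\ge8/9$ by Chebyshev's inequality. Log-concavity gives $G(-1)/G(0)\ge1.4^{1/(3\sigma)}$. Hence $G(-1)-G(0)\ge c/\sigma$.

(b) For $t\ge T(0)$ we have $\phi(t)\ge\frac{T(0)}t\,\mathbb P_0(Z\ge T(0))$. For $t\ge T(u_1)$ we have $\phi(t)\ge\frac{M(2)}t\,\mathbb P_1(Z\le T(u_1))$. Both probabilities are at least $1/e$.

(c) By (9), $(\log T)'(w)=1/q_w\le\sigma/\sqrt{2w}$. Integration gives
$$
\log\frac{T(v)}{T(u)}\le\frac{\sqrt2\,\sigma(v-u)}{\sqrt v}\le4a(v-u).
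$$

(d) Let $w=\min\{u,u_1\}$, so that $q_w\le1$. For $q\ge1$, Taylor's formula at $q_w$ and (8) give
$$
\kappa(q)+w-q\log T(w)=\int_{q_w}^q(q-s)\kappa''(s)\,ds\ge\int_1^q\frac{q-s}{s+3/2}\,ds\ge q\log\frac{2q}{5e}.
$$
Using $e^x\ge ex$, we obtain
$$
e^{(\kappa(q)+w+L/2)/q}\ge T(w)\,\frac{2q}{5e}\,e^{L/(2q)}\ge\frac L5\,T(w).
$$
For $q\le1$ the left side is at least $e^{L/2}T(w)$, so the same final bound holds. Thus $LT(w)\le5T(w+L/2)$. Finally, $\overline T(u)\le e^\beta T(w)$ by (9). ∎

**Upper bound.** Take $t_0=\overline T(\ell+10)$ and $b_0=T(u_*+10)$. Since $e^{-u_*}=\varepsilon\eta\sqrt L$ and $u_*\ge L/2$, Lemma 9(a) gives
$$
\phi(t_0)\le\varepsilon/1000,\qquad\rho(b_0)\le\varepsilon\eta/1000. \tag{10}
$$
By Lemma 9(c), $b_0\le e^{40a}\varepsilon K''$. If $\ell\ge u_1$, then $Lt_0=e^{10}\varepsilon K'$ by (9). If $\ell<u_1$, then $Lt_0\le5e^{10}b_0$ by Lemma 9(d). In both cases
$$
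(Lt_0+b_0)/\varepsilon\le C^aK_{\mathrm{TT}}(R), \tag{11}
$$
and Lemma 7 proves part 1.

**Lower bound.** Let $\varepsilon,\eta\le c_0$. By Lemma 9(b), the inequality $\phi(t)\ge20\varepsilon$ holds for
$$
t=\frac{T(0)}{20e\varepsilon},\qquad\text{and, if }\ell\ge u_1+5,\text{ also for }\ t=\frac{M(2)}{20e\varepsilon}. \tag{12}
$$
With the first choice, Lemma 8(a) excludes all $k\le c_1\varepsilon^{-2}LT(0)$, where $c_1=1/(3200e)$. This proves the TT bound in (4). If $\ell\ge u_1+5$, the second choice excludes all $k\le c_1K'$. If $\ell<u_1+5$, then $K'\le5e^5K''$ by Lemma 9(d).

It remains to exclude those $k\le a^{-Ca}K''$ that exceed $c_1\varepsilon^{-2}LT(0)$. For small $c_0$ they satisfy $\varepsilon k\ge2T(0)\ge2$. By Lemma 8(b), it is enough to prove, for a large absolute constant $C$, that
$$
T(0)/\varepsilon\le k\le a^{-Ca}K''\quad\Longrightarrow\quad k\,\mathbb P(Z>4\varepsilon k)\ge20\eta. \tag{13}
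$$
For such $k$, write $4e\varepsilon k=T(u)$ with $u>0$. Let $\beta=\log(C_1a)$, where the absolute constant $C_1\ge1$ is chosen below. If $C$ is large in terms of $C_1$, then $T(u)\le e^{-4a\beta}T(u_*)$. Lemma 9(c) now forces $u\le u_*-\beta$. By Lemma 9(a),
$$
k\,\mathbb P(Z>4\varepsilon k)\ge\frac{c\,e^{-u}}{\varepsilon\sigma}\ge\frac{c\,e^\beta\eta\sqrt L}\sigma\ge\frac{cC_1}2\,\eta .
$$
Choosing $C_1\ge40/c$ proves (13), and with it part 2. ∎

### 5.3 Proofs of the corollaries

**Corollary 3.** We have $\phi(t)\le M(2)/t$ and $\rho(b)\le M(1+q)b^{-q}$. So (10) also holds for
$$
t_0=1000M(2)/\varepsilon,\qquad b_0=\big(1000M(1+q)/(\varepsilon\eta)\big)^{1/q}.
$$
For integer $q$, we have $\mu_\nu(1+q)=\prod_{j=1}^q(1+2j/\nu)$. The arithmetic–geometric mean inequality gives
$$
M(1+q)^{1/q}\le(q+2)\Big(1+\frac{q+1}R\Big)^n.
$$
Hence $(Lt_0+b_0)/\varepsilon\lesssim D_q(R)$. Apply Lemma 7 for TT, and (16) in the Appendix for CP. ∎

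The other two corollaries need a lower bound on $K''$. By (2) and Jensen's inequality for the convex function $x\mapsto\log(1+e^x)$,
$$
\frac{\log\mu_\nu(1+q)}q\ge\frac1q\int_0^q\log\Big(1+\frac{2s}\nu\Big)ds\ge\log\Big(1+\frac{2q}{e\nu}\Big).
$$
Use $u_*\ge L/2$ and $(2q/e)e^{L/(4q)}\ge L/2$, and substitute $w=L/(4q)$. This gives
$$
K''\ge\frac L{2\varepsilon}\,\inf_{w>0}\Big(1+\frac L{2ewR}\Big)^ne^w. \tag{14}
$$

**Corollary 4.** Suppose $R\ge18R^*$. We find $q$ with $D_q(R)\lesssim\varepsilon^{-2}L$. The first term of $D_q(R)$ satisfies this bound because $R\ge n$. If $L\le\ell$, take $q=2$.

If $L>\ell$, put $y=\min\{n,\ell\}/2$ and $q=\lceil2L/y\rceil$. Then $q+1\le3L/y\le6L$ and $(\varepsilon\eta)^{-1/q}\le e^y$. The elementary inequality $e^x-1\le3(e^{x-\min\{1,x\}/2}-1)$, at $x=\ell/n$, gives
$$
\frac{q+1}R\le\frac{e^{\ell/n}-1}3\le e^{(\ell-y)/n}-1.
$$
The second term of $D_q(R)$ is therefore at most $6L/\varepsilon^2$.

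Conversely, suppose $k^*_{\mathrm{TT}}\le A\varepsilon^{-2}L$. By (4), $2^{N/R}\lesssim A$. Hence $R\gtrsim_An$ and $a\lesssim_A1$. Theorem 2 and (14) then provide $w>0$ and $\beta=\beta(A)\ge0$ with
$$
\Big(1+\frac L{2ewR}\Big)^ne^w\le e^{\ell+\beta}.
$$
It follows that $w\le\ell+\beta$ and
$$
\frac L{2eR}\le we^{-w/n}\big(e^{(\ell+\beta)/n}-1\big)\le(1+\beta)\min\{n,\ell\}\cdot2e^\beta\big(e^{\ell/n}-1\big),
$$
where the last step uses $\ell\ge1$. Together with $R\gtrsim_An$, this gives $R\gtrsim_AR^*$. ∎

**Corollary 5.** (a) For the upper bounds, take $q=\lceil L+\ell\rceil$ in Corollary 3 and use $\ell^N\le N!/\varepsilon$. For the lower bounds, note that $a\lesssim_N1$. Dropping the summand $1$ in (14) and minimizing at $w=n$ gives
$$
K''\ge\frac L{2\varepsilon}\Big(\frac L{2nR}\Big)^n.
$$
Combine this with Theorem 2 and (4), using the rank-one case for CP.

(b) For the upper bound take $q=\lceil\sqrt{L+\ell}\,\rceil$ in Corollary 3. For the lower bound, $a\le3$. In (14), either $w\ge\sqrt L$, or
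$$
\Big(1+\frac L{2ewN}\Big)^n\ge\Big(1+\frac{\sqrt L}{2eN}\Big)^{N-1}\ge e^{c\sqrt L}.
$$

(c) The lower bounds are (4). For the upper bounds, take $q=1/\sigma$ in both infima defining $K_{\mathrm{TT}}$. By (8), $\kappa(q)/q\le\kappa'(0)+\sigma/2$. Hence $\log K_{\mathrm{TT}}(R)\le Nh_R+O(\sqrt N)$. Since $a=O(\sqrt N)$, Theorem 2 gives both claims. ∎

## 6 Conclusion

Formula (3) describes the worst-case embedding dimension of both tensorized projections, and Corollary 4 gives the optimal TT rank. The results concern Gaussian entries. The lower bounds require $\varepsilon$ and $\delta/m$ to be below an absolute constant, and they use mode sizes at least $m$, which is no restriction for a single input. We have not removed the subpolynomial gap that remains when $N/(RL)\to\infty$ for TT, or when $N/L\to\infty$ for CP.

## Appendix A. Proofs for the CP case

Let $U_1,\dots,U_R$ be independent copies of $U=\prod_{j=1}^ng_j^2$, and let $\overline U$ be their average. Then $Z=Z_{\mathrm{CP}}=g^2\overline U$. The variable $Z^\circ=g^2U_1$ is $Z_{\mathrm{TT}}$ at rank one, and we write $\phi^\circ,\rho^\circ$ for its two functions. In this appendix, $M,T,u_1,K',K''$ all refer to rank one.

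### A.1 Proof of Theorem 1: CP case

Consider one row. Let $\mathbf v_r\in\mathbb R^{d_1}$ be the contraction of $\mathcal X$ with the $r$th columns of $\mathbf A^2,\dots,\mathbf A^N$. Conditioning on these matrices shows that $Y$ is distributed as $g^2V$, with $V=R^{-1}\sum_r\|\mathbf v_r\|_2^2$.

The vectors $\mathbf v_r$ are independent. By (5) at rank one, $\|\mathbf v_r\|_2^2\preceq U_r$, with equality in law if $\mathcal X$ has rank one. Replacing the summands one at a time gives $V\preceq\overline U$, and hence $Y\preceq Z$. ∎

### A.2 Proof of Theorem 2: CP case

We transfer the rank-one estimates to rank $R$.

**Lemma 10.** *For every $t>0$:*

*(a) $\phi^\circ(Rt)\le\phi(t)\le\phi^\circ(Rt)+3/t$;*

*(b) $\rho(11t)\le4\rho^\circ(Rt)+3e^{-t/4}$;*

*(c) $2\,\mathbb P(Z>t)\ge R\,\mathbb P(Z^\circ>Rt)-3e^{-t/4}/t$.*

*Proof.* We will use the bound
$$
\mathbb E[g^2\mathbf 1_{\{g^2>t\}}]\le e^{-t/4}\,\mathbb E[g^2e^{g^2/4}]\le3e^{-t/4}.
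$$

(a) By symmetry, $\phi(t)=\mathbb E[Z^\circ\min\{Z/t,1\}]$. The lower bound follows from $Z\ge Z^\circ/R$. The upper bound follows from $\mathbb Eg^4=3$ and
$$
\min\Big\{\frac Zt,1\Big\}\le\min\Big\{\frac{Z^\circ}{Rt},1\Big\}+\frac{g^2}{Rt}\sum_{r\ge2}U_r .
$$

(b) We first show that, for $s\ge1$,
$$
\mathbb E(\overline U-11s)_+\le4\,\mathbb E(U-Rs)_+. \tag{15}
$$
Put $z=3Rs$ and $\alpha=\mathbb P(U>z)$, so that $0<R\alpha\le1/3$. Choose $\lambda$ with $e^{2\lambda z}R\alpha=1$. Then $\lambda z\ge1/2$.

Lemma 6 applies to $U$ because $n\ge1$. Since $\phi_U\le1$, it gives $\mathbb Ee^{\lambda\min\{U,z\}}\le1+5\lambda+1/R$. Let $S'=\sum_r\min\{U_r,z\}$. From $x_+\le e^{\lambda x-1}/\lambda$ we get
$$
\mathbb E(S'-5R-2z)_+\le\frac{e^{-2\lambda z}}\lambda\le2zR\alpha\le3R\,\mathbb E(U-Rs)_+ .
$$
Now $R\overline U=S'+\sum_r(U_r-z)_+$ and $5R+2z\le11Rs$, which proves (15).

To deduce (b), condition on $g$. If $g^2\le t$, apply (15) with $s=t/g^2$ and multiply by $g^2$. If $g^2>t$, use $\mathbb E[(Z-11t)_+\mid g]\le g^2$.

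(c) Let $\alpha_g=\mathbb P(Z^\circ>Rt\mid g)$. Markov's inequality gives $R\alpha_g\le g^2/t$. When $g^2\le t$, it follows that
$$
\mathbb P(Z>t\mid g)\ge1-(1-\alpha_g)^R\ge R\alpha_g/2.
$$
The event $g^2>t$ contributes at most $3e^{-t/4}/t$ to $\mathbb E[R\alpha_g]$. ∎

**Upper bound.** Let $t_0,b_0$ be any pair satisfying (10) for $Z^\circ$. Put
$$
t=\frac{t_0}R+\frac{100}\varepsilon,\qquad b=11\Big(\frac{b_0}R+4(\ell+L+10)\Big).
$$
Lemma 10(a) and (b) give $\phi(t)\le\varepsilon/16$ and $\rho(b)\le\varepsilon\eta/64$. By Lemma 7 and $\ell\le1/\varepsilon$, every
$$
k\ge C\Big(\frac L{\varepsilon^2}+\frac{Lt_0+b_0}{\varepsilon R}\Big) \tag{16}
$$
is admissible. With (11) at rank one, this proves part 1.

**Lower bound.** Since $1\preceq Z$, inequality (6) gives $\phi(t)\ge1/(2t)$ for $t\ge1$. Thus $\phi(t)\ge20\varepsilon$ at $t=1/(40\varepsilon)$. By Lemma 10(a), the same holds at each value in (12) divided by $R$. Lemma 8(a) therefore excludes all
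$$
k\le c_1\varepsilon^{-2}L\max\{1,T(0)/R\}, \tag{17}
$$
which proves the CP bound in (4). If $\ell\ge u_1+5$, it also excludes all $k\le c_1K'/R$. Otherwise $K'\le5e^5K''$, as before.

It remains to consider $k\le a^{-Ca}K''/R$ outside the range (17). For small $c_0$, such $k$ satisfy $\varepsilon k\ge L+\ell\ge2$ and $kR\ge T(0)/\varepsilon$. Apply (13) to $Z^\circ$, with $kR$ in place of $k$, and then apply Lemma 10(c) with $t=4\varepsilon k$:
$$
2k\,\mathbb P(Z>4\varepsilon k)\ge kR\,\mathbb P(Z^\circ>4\varepsilon kR)-\frac{3e^{-\varepsilon k}}{4\varepsilon}\ge19\eta .
$$
By Lemma 8(b), $k$ is not admissible. This proves part 2. ∎
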